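# The Worst-Case Number of Subproblems in the Best–Ding Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Ding replace an indefinite quadratic program with $n$ variables, $m$ linear constraints and a bounded feasible region by at most $m$ subproblems of dimension $n-1$, and then repeat. The number of subproblems depends on a factorization of the Hessian, which can be chosen anew at each step. We determine how much the best choices can achieve. Let $T(n,m)$ be the worst-case number of final subproblems when every choice is optimal and only subproblems arising from facets of the current face are kept. Then $T(n,m)^{1/n}=\Theta(\sqrt{mn})$ for $2n\leqslant m\leqslant 2^n$, and $T(n,m)^{1/n}\sim n/(e\ln n)$ for $n<m=n+o(n/\ln n)$. The lower bounds count only subproblems that contain an isolated local minimizer. In both ranges they exceed the total number of faces of the feasible region by a factor $n^{n-o(n)}$. For $m\geqslant 2n$, a bound of the same form holds for the number of feasible subproblems when the Hessian has just one negative eigenvalue.

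**Key words:** Non-convex quadratic program, Decomposition, Lower bounds, Products of polygons.

## 1. Introduction

We study the recursive solution of

$$\min\{f(x)=c'x+x'Cx \mid a_i'x\leqslant b_i,\ i=1,\ldots,m\}, \tag{1.1}$$

where $x\in \mathrm E^n$, $C$ is symmetric and a prime denotes transposition. The feasible region is $S$, and $|\cdot|$ is the Euclidean norm. For a face $F$ of a polytope, $\operatorname{lin}F$ is the subspace parallel to $F$. For a facet $G$ of $F$, $a_G$ is an outer normal of $G$ relative to $F$. The symbols $\gamma_0,\gamma_1,\gamma_2$ denote positive absolute constants.

ASSUMPTION 1.1. *(a) $S$ is bounded and has an interior point, and (b) $C$ is indefinite.*

Best and Ding [4] write $C=\frac12(DQ'+QD')$ with $D$ of size $(n,n-1)$ and full rank. From this they obtain at most $m$ subproblems, each with $n-1$ variables and $m$ constraints, which together yield all isolated local minimizers of (1.1). Repetition may produce up to $m^{n-1}$ subproblems. They therefore choose $D$ and $Q$ so that some subproblems vanish, and leave open how far this reduction can go.

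We answer this question for the whole recursion. Section 2 defines a *decomposition tree*, which is the recursion of [4] with some unnecessary subproblems removed. For each problem, take a tree with the fewest leaves. Let $T(n,m)$ be the largest number so obtained over problems with $n$ variables and at most $m$ constraints. We prove that for $n\geqslant3$ and $m\geqslant 2n$,

$$(\gamma_1 n)^n\,(m/n)^{\lfloor (n-1)/2\rfloor}\ \leqslant\ T(n,m)\ \leqslant\ (\gamma_2 n)^n\,(m/n)^{\lfloor n/2\rfloor}. \tag{1.2}$$

For $m\leqslant 2^n$, the geometric mean of the number of subproblems per level can thus be reduced from $m$ to order $\sqrt{mn}$, and no further. For all $m>n\geqslant 2$ we prove

$$\beta(n)\leqslant T(n,m)\leqslant\beta(m),\qquad\text{where }\ \beta(m)=\max_{s=1,\ldots,m}s^{\,m+1-s}. \tag{1.3}$$

For a simplex this determines $T$ within a factor $n+1$.

We know of no earlier lower bound for this recursion. Counting isolated local minimizers cannot give these bounds, since a face has at most one in its relative interior and $S$ has at most $2^{O(n)}(m/n)^{\lfloor n/2\rfloor}$ faces [11]. General hardness results do not give them either. Problem (1.1) is NP-hard with one negative eigenvalue [13], and norm maximization over a polytope has no $m^{o(n)}$ algorithm under the Exponential Time Hypothesis [10]. Our bounds are unconditional, but they concern a method and not the problem. In this respect they resemble the bounds for all pivot rules in [2] and for general branching in [7].

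## 2. Decomposition Trees

We first restate one step of [4] in the original variables. Let $d\neq0$ span the null space of $D'$. Then $d'Cd=0$, and we call such a vector *isotropic*. Every isotropic vector arises from some $D$ and $Q$. Indeed, in a basis ending with $d$, each term of the quadratic form contains one of the first $n-1$ coordinates.

The matrix $B_k=[D,a_k]'$ of [4] is singular exactly when $a_k'd=0$. Otherwise the last column of $B_k^{-1}$ is $d_k=d/a_k'd$. With $t=D'x$ we have $(c+Qt)'d_k=\nabla f(x)'d_k$. Hence the $k$th subproblem, (2.1) of [4], minimizes $f$ over

$$\{x\in S\mid a_k'x=b_k,\ \ (a_k'd)\,\nabla f(x)'d\leqslant0\}. \tag{2.1}$$

The last inequality is the dual feasibility constraint of [4]. Note that $d$ and $-d$ give the same subproblems.

### 2.1. DEFINITION OF A TREE

A node is a pair $(F,R)$, where $F$ is a face of $S$ and $R\subseteq F$ is its *region*. The root is $(S,S)$. If $C$ is positive or negative semi-definite on $\operatorname{lin}F$, the node is a leaf. Otherwise an isotropic $d\in\operatorname{lin}F$ is chosen, by any rule. For each facet $G$ of $F$ with $a_G'd\neq0$ there is a child $(G,R_G)$, where

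$$R_G=\{x\in R\cap G\mid (a_G'd)\,\nabla f(x)'d\leqslant0\}. \tag{2.2}$$

Every run of the method of [4] contains such a tree. The run also branches on earlier dual feasibility constraints, and on constraints that define no facet or repeat one. These branches are removed here. Concave subproblems, for which [4] has no method, count as solved.

THEOREM 2.1. *Let Assumption 1.1 be satisfied.*

*(a) The leaf regions of every tree together contain all isolated local minimizers of (1.1) and at least one global minimizer.*

*(b) Every tree has at most $2\,n!\binom{m}{\lfloor n/2\rfloor}$ leaves.*

*(c) Some tree has at most $\beta(m)$ leaves.*

*Proof.* (a) Let $x$ be an isolated local minimizer or a global minimizer of largest norm. Suppose $x\in R$ at an internal node. If $\nabla f(x)'d\ne0$, we may assume it is negative. Then $d$ is not a feasible direction in $F$ at $x$. So some facet $G\ni x$ has $a_G'd>0$, and $x\in R_G$.

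If $\nabla f(x)'d=0$, then $f$ is constant on the line through $x$ along $d$. By the choice of $x$, the directions $\pm d$ are not both feasible. So some facet $G\ni x$ has $a_G'd\neq0$, and again $x\in R_G$.

(b) The path to each leaf extends to a maximal chain of faces, and different leaves give different chains. Among $n$-polytopes with at most $m$ facets, the dual of the cyclic polytope with $m$ vertices has the most maximal chains [5]. It is simple, so it has $n!$ chains per vertex. It has at most $2\binom m{\lfloor n/2\rfloor}$ vertices [11].

(c) At an internal node, consider the subspaces of $\operatorname{lin}F$ of the form $\{d\mid a_i'd=0,\ i\in I\}$ on which $C$ is indefinite. One of them is $\operatorname{lin}F$ itself. Choose $d$ in one of least dimension $\kappa(F)$. At least $n-\kappa(F)$ normals are orthogonal to $d$, so there are at most $m-n+\kappa(F)$ children. This is the bound of Theorem 3.1 of [4] for the smallest available subspace.

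The number $\kappa$ cannot decrease along a path. If the last internal node of a path has dimension $r$, the path has $n-r+1$ internal nodes, each with at most $m-n+r$ children. A uniform random descent therefore reaches each leaf with probability at least $1/\beta(m)$. □

Parts (b) and (c) give the upper bounds in (1.2) and (1.3).

EXAMPLE 2.1. In Example 2.1 of [4], $S$ is the unit cube and $d=(-5,-2,1)'$, so the root has six children. The factorization in Example 3.1 of [4] corresponds to $d=(0,-1-\sqrt6,1)'$ and leaves four.

Murty's method [12] branches on every facet of each non-convex face. It visits every chain of faces in a decomposition tree, so our lower bounds apply to it as well. The related fact that negative curvature forces active constraints is used in [9].

One may also allow $d'Cd<0$ in (2.2). Theorem 2.1(a) remains true, by the same argument. We call the result an *extended tree*.

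## 3. Problems with Few Constraints

We now make every admissible direction have many nonzero entries. The tool is the sign pattern of null vectors of a Vandermonde matrix, which also underlies the neighborliness of cyclic polytopes [8].

THEOREM 3.1. *Let $1\leqslant p<n$ and $S=\{x\geqslant0\mid x_1+\cdots+x_n\leqslant1\}$. There is an indefinite $C$ with the following properties.*

*(a) For $c=0$, the origin is the only local minimizer, and every extended tree has at least $(p+1)^{n-p}$ leaves whose regions contain it.*

*(b) For $c=(1,\ldots,1)'$, where strict complementarity holds at the origin, the same is true with $\lfloor (p+1)/2\rfloor^{\,n-p}$ leaves.*

*Proof.* Fix $s_1<\cdots<s_n$. Let $V$ be the $(p,n)$ matrix with entries $s_j^{\,i}$, $0\leqslant i<p$, and put

$$C=KV'V-I_n,\qquad K>1.$$

The first row of $V$ consists of ones, so $x'Cx\geqslant(K-1)|x|^2$ for $x\geqslant0$. Hence $f$ increases strictly along every feasible ray from the origin, and the origin is the only local minimizer.

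Suppose $Vd=0$ and $d\neq0$. If $d$ had fewer than $p$ sign changes, some polynomial $\pi$ of degree less than $p$ would satisfy $d_j\pi(s_j)>0$ whenever $d_j\neq0$. This contradicts $Vd=0$. Thus $d$ has $p+1$ nonzero entries of alternating sign.

This is an open property, and a unit vector with $d'Cd\leqslant0$ satisfies $|Vd|^2\leqslant1/K$. By compactness, for large $K$ every nonzero $d$ with $d'Cd\leqslant 0$ has the property.

Let $F_J$ be the face on which $x_j=0$ for $j\notin J$. If $|J|>p$, then $\operatorname{lin}F_J$ contains a nonzero null vector of $V$, and $C$ is indefinite on it. If $|J|=p$, then $C$ is positive definite on it.

Consider a node with face $F_J$, $|J|>p$, whose region contains the origin. By (2.2), the facet $F_{J\setminus\{j\}}$ gives a child containing the origin whenever $d_j\neq0$ and $d_j\,c'd\geqslant0$. There are at least $p+1$ such $j$ in case (a), and at least $\lfloor(p+1)/2\rfloor$ in case (b). This repeats for $n-p$ levels. □

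Optimizing over $p$ proves the lower bound in (1.3). The concave function $(n+1-s)\ln s$ is largest where $s(1+\ln s)=n+1$. There $s\sim n/\ln n$ and $s\ln s\sim n$, so $\beta(n)^{1/n}\sim n/(e\ln n)$. Since $\beta(m)\leqslant m^{m-n}\beta(n)$, we obtain

$$T(n,m)^{1/n}\sim\frac{n}{e\ln n}\qquad\text{for } n<m=n+o(n/\ln n).$$

Murty's method has up to $(n+1)!/2$ leaves on a simplex, or about $n/e$ subproblems per level. The best use of Theorem 3.1 of [4] therefore saves a factor asymptotic to $\ln n$ per level.

As in [4], the dimension of a subproblem is taken to be that of its face, even if its region is thinner. The regions counted in Section 4 are entire faces.

EXAMPLE 3.1. Take $n=4$, $p=2$, $s=(-1,0,1,2)$, $K=7$ and $c=0$. Then

$$C=\begin{bmatrix}13&7&0&-7\\7&6&7&7\\0&7&13&21\\-7&7&21&34\end{bmatrix}.$$

All $(2,2)$ principal submatrices are positive definite and all larger ones are indefinite. Every tree has at least nine leaves containing the origin, although only six faces $F_J$ have $|J|=2$.

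Merging nodes with the same face avoids this repetition. In case (a), however, every face $F_{J_0}$ with $|J_0|=p$ is reached, because each direction has a nonzero entry outside $J_0$. For $p=\lfloor n/2\rfloor$, merging therefore improves on enumerating all faces by a factor of only $O(\sqrt n)$.

For a single step, Proposition 3.1 of [4] aims to make $\min\{k_1,k_2\}-1$ of the matrices $B_k$ singular, where $C$ has $k_1$ positive and $k_2$ negative eigenvalues. No larger number can be guaranteed.

PROPOSITION 3.1. *Let $k_1,k_2\geqslant1$ and $m>n=k_1+k_2$. There is a problem with this inertia and $m$ facets in which each isotropic vector is orthogonal to fewer than $\kappa=\min\{k_1,k_2\}$ of the $a_i$.*

*Proof.* Take $C=\pm\operatorname{diag}(I_\kappa,-I_{n-\kappa})$. Choose $m$ vectors $(y_i,z_i)\in\mathrm E^\kappa\times\mathrm E^{n-\kappa}$ with distinct directions that positively span $\mathrm E^n$, such that any $\kappa$ of the $y_i$ are independent. Put $a_i=(y_i,\varepsilon z_i)$ and $b_i=|a_i|$. Then $S$ is bounded and has $m$ facets.

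An isotropic $d=(d_1,d_2)$ has $|d_1|=|d_2|>0$. If it were orthogonal to $\kappa$ of the $a_i$, we would have $|d_1|=O(\varepsilon)|d_2|$. This is impossible for small $\varepsilon$. □

## 4. Problems with Many Constraints

Here we arrange that $\nabla f(x)'d$ has constant sign on $S$. Choosing $d$ then amounts to choosing the facets that face one direction. For the faces of a polytope, define $\tau(F)=1$ if $F$ is a vertex, and otherwise

$$\tau(F)=\min_{0\neq d\in\operatorname{lin}F}\ \sum_{G:\ a_G'd>0}\tau(G), \tag{4.1}$$

where $G$ runs over the facets of $F$. For a simplex or a box, $\tau=1$. The main work is to make $\tau$ large.

PROPOSITION 4.1. *For $N\geqslant2$ and $m\geqslant2N$ there is a simple polytope $P\subset\mathrm E^N$ with at most $m$ facets such that*

$$\tau(P)\geqslant(\gamma_0N)^N(m/N)^{\lfloor N/2\rfloor}.$$

*Moreover, each vertex is a combination, with all coefficients positive, of the outer normals of its facets.*

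We first deduce the lower bound in (1.2).

THEOREM 4.1. *Let $n\geqslant3$ and $m\geqslant2n$. There are problems with $n$ variables and at most $m$ constraints, satisfying Assumption 1.1, as follows.*

*(a) $C$ has one positive eigenvalue. Every tree has at least $(\gamma_1n)^n(m/n)^{\lfloor (n-1)/2\rfloor}$ leaves whose regions are entire edges of $S$ and contain an isolated local minimizer.*

*(b) $C$ has one negative eigenvalue. Every extended tree has at least $(\gamma_1n)^n(m/n)^{\lfloor n/2\rfloor}$ leaves whose regions are entire edges of $S$.*

*Proof.* (a) Take $P\subset \mathrm E^{n-1}$ from Proposition 4.1 with at most $m-2$ facets, and note that $(m-2)/(n-1)\geqslant m/n$. Let $L>\max_{w\in P}|w|$ and $Y=[L,L+1]$. Minimize

$$y^2-|w|^2\quad\text{over }(w,y)\in P\times Y.$$

For each vertex $w$ of $P$, the point $(w,L)$ is a simple vertex with positive multipliers. It is therefore an isolated local minimizer.

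If $\dim F\geqslant1$, a node with face $F\times Y$ is internal. An isotropic $d=(d_w,d_y)$ has $|d_w|=|d_y|>0$, and we may assume $d_y<0$. Then $\nabla f'd=2(yd_y-w'd_w)<0$ throughout $S$. So if the region of the node is all of $F\times Y$, each facet $G$ of $F$ with $a_G'd_w>0$ gives a child whose region is all of $G\times Y$. By induction, at least $\tau(P)$ leaves have a region $\{w\}\times Y$.

(b) Take $S=P\subset\mathrm E^n$. Let $l$ be a unit vector orthogonal to no edge. Choose $\delta>0$ smaller than $(l'd)^2$ for all unit edge directions $d$, and $L>2\max_{x\in P}|x|$. Minimize

$$\delta|x|^2-(l'x+L)^2.$$

The matrix $C=\delta I_n-ll'$ has one negative eigenvalue. It is negative along edges and positive on $l^\perp$, so it is indefinite on every face of dimension at least two.

If $d\neq 0$ and $d'Cd\leqslant0$, we may assume $l'd\geqslant\sqrt\delta\,|d|$. Then $\nabla f(x)'d=2\delta x'd-2(l'x+L)\,l'd<0$ throughout $P$. The induction in (a) applies, since $\tau=1$ on edges. □

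The leaves counted in (b) are feasible, but need not contain local minimizers.

### 4.1. PROOF OF PROPOSITION 4.1

We perturb a product of polygons. Such products and their deformations have been used for other lower bounds in [1, 10]. The perturbation here makes motion in one factor shorten edges in many others. Dense directions then meet many facets, and so do most sparse ones. The remaining sparse directions are all correlated with one vector, which lets us bound their total effect.

*Step 1. The polytope.* Fix $k\geqslant1$ and $M\geqslant6$ with $M\equiv2\pmod4$. Write vectors $w\in\mathrm E^{2k}$ in blocks $w_1,\ldots,w_k\in\mathrm E^2$. Let $\theta=2\pi/M$ and $u_j=(\cos j\theta,\sin j\theta)'$, with $j$ taken modulo $M$. Take $h_1,\ldots,h_k\in\mathrm E^{2k}$ from Lemma A.1, and define $P_\varepsilon$ by

$$a_{ij}'w:=u_j'w_i+\varepsilon(-1)^j\,h_i'w\leqslant1\qquad\text{for all } i,j. \tag{4.2}$$

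The polytope $P_0$ is a product of regular $M$-gons. It is simple, and its vertices have blocks $(u_j+u_{j+1})/(1+\cos\theta)$, so they are positive combinations of their active normals. These properties and the face lattice persist for small $\varepsilon>0$.

A face $F$ of $P_\varepsilon$ is thus labelled by faces $F_1,\ldots,F_k$ of the $M$-gon. Call $i$ *live* if $F_i$ is not a vertex. Set $\sigma_i=(-1)^{j+1}$ if $F_i$ is edge $j$, and $\sigma_i=1$ if $F_i$ is the whole polygon. A facet of $F$ is obtained by *lowering* one live $F_i$ to one of its facets.

*Step 2. Facets facing a direction.* Let $0\neq d\in\operatorname{lin}F$. Among the facets $G$ obtained by lowering $F_i$, count those with $a_G'd>0$. Say that $d$ *offers* $i$ if this count is at least $M/6$ when $F_i$ is the polygon, or at least one when $F_i$ is an edge.

For small $\varepsilon$, the following holds for all $F$ and $d$.

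> $(*)$ There is a unit vector $v$, supported on the live blocks, such that $d$ offers every live $i$ with $v_i\neq0$ or $\sigma_ih_i'v>0$.

Suppose not. Then $(*)$ fails for a fixed labelled face and unit vectors $d$ along a sequence $\varepsilon\to0$. We may assume $d\to v$. The active constraints show that $v_i=0$ if $F_i$ is a vertex, and that $u_j'v_i=0$ if $F_i$ is edge $j$. Let $i$ be live with $v_i\neq0$ or $\sigma_ih_i'v>0$, and let $\varepsilon$ be far along the sequence.

If $F_i$ is the polygon, then $d_i\neq0$ or $h_i'd\neq0$. A line meets a circle at most twice, so $a_{ij}'d$ vanishes for at most two $j$ of each parity. Since $M/2$ is odd, $a_{i,j+M/2}=-a_{ij}$. Hence $a_{ij}'d>0$ for at least $(M-4)/2\geqslant M/6$ values of $j$.

If $F_i$ is edge $j$ and $v_i\neq0$, then $u_{j-1}'v_i=-u_{j+1}'v_i\neq0$. So one of $a_{i,j\pm1}'d$ is positive. If instead $\sigma_ih_i'v>0$, the same follows from $a_{ij}'d=0$ and $u_{j-1}+u_{j+1}=2\cos\theta\,u_j$, which give

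$$a_{i,j-1}'d+a_{i,j+1}'d=2\varepsilon(1+\cos\theta)\,\sigma_ih_i'd>0.$$

Thus $v$ satisfies $(*)$, a contradiction. We now fix $\varepsilon$.

*Step 3. The count.* Put $\psi(F)=(6/M)^{z}\tau(F)$, where $z$ is the number of $F_i$ equal to the polygon. Let $O$ be the set of indices offered by a minimizing direction in (4.1). Then

$$\psi(F)\geqslant\sum_{i\in O}\psi(F^{i}), \tag{4.3}$$

where $F^i$ is a facet with least $\psi$ among those obtained by lowering $F_i$. By $(*)$, $O$ is not empty, so $\psi\geqslant1$ on all faces. We prove by induction on $q=\dim F$ that

$$\psi(F)\geqslant\Phi(q):=\prod_{j=1}^q 10^{-13}\,k\left(\frac j{2k}\right)^7. \tag{4.4}$$

Let $J$ be the set of live indices of $F$, and put $\alpha=|J|/k$ and $g=\lfloor10^{-7}\alpha^4k\rfloor$. Note that $q\leqslant2\alpha k$ and $g\leqslant q$. If $g=0$, every factor in (4.4) is below one and there is nothing to prove.

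Otherwise, using the signs $\sigma_i$ of $F$, define a vector $\xi\in\mathrm E^{2k}$ and weights $\omega_1,\ldots,\omega_k$ by

$$\xi=\sum_{i\in J}\sigma_ih_i,\qquad \omega_i=1+g\left(\frac{50\,|\xi_i|}{\alpha^2k}\right)^2 .$$

Lemma A.1(a) gives $|\xi|^2\leqslant16\alpha k^2$. Hence

$$\sum_{i=1}^k(\omega_i-1)\leqslant40000\,g/\alpha^3. \tag{4.5}$$

Let $E$ be a face obtained from $F$ by fewer than $g$ lowerings, and let $O$ be its set in (4.3). We claim that

$$\sum_{i\in O}\omega_i\geqslant g. \tag{4.6}$$

This is clear if $|O|\geqslant g$. So assume $|O|<g$, and take $v$ from $(*)$ for $E$. Its nonzero blocks lie in $O$, so Lemma A.1(b) applies to $J$ and $v$.

An index $i\in J$ with $\sigma_ih_i'v>0$ either has been lowered or belongs to $O$. There are thus fewer than $2g$ such indices. By Lemma A.1(a), the sum of $|h_i'v|$ over them is at most $4\sqrt{2gk}$. Therefore

$$-\xi'v\ \geqslant\ \frac{\alpha^2k}{42}-8\sqrt{2gk}\ \geqslant\ \frac{\alpha^2k}{50}.$$

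Since $v$ is a unit vector supported on $O$, we get $\sum_{i\in O}|\xi_i|^2\geqslant(\alpha^2k/50)^2$. This proves (4.6).

By (4.3) and (4.6), some $i\in O$ satisfies $\psi(E)\geqslant(g/\omega_i)\,\psi(E^i)$. Starting from $F$, make $g$ successive lowerings chosen in this way. Each index is used at most twice, so by (4.5) the weights used sum to at most $10^5g/\alpha^3$. By the arithmetic–geometric mean inequality, their product is at most $(10^5/\alpha^3)^g$. Consequently

$$\psi(F)\geqslant\left(\frac{g\alpha^3}{10^5}\right)^g\Phi(q-g)\geqslant\left(10^{-13}\alpha^7k\right)^g\,\Phi(q-g)\geqslant\Phi(q).$$

This proves (4.4). Since $q!\geqslant(q/e)^q$, we have $\Phi(q)\geqslant(\lambda k)^q$ for $q=k$ and $q=2k$, where $\lambda=10^{-13}(2e)^{-7}$.

*Step 4. The parameters.* If $2N\leqslant m<4N$, take $k=N$ and $M=6$. Let $P$ be a face of $P_\varepsilon$ in which every $F_i$ is an edge, projected orthogonally onto $\operatorname{lin}P$. It has dimension $N$ and $2N$ facets, and the projection preserves the positive combination property. We have $\tau(P)\geqslant(\lambda N)^N$, which suffices because $m/N<4$.

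If $m\geqslant4N$, take $k=\lfloor N/2\rfloor$ and the largest $M\equiv2\pmod 4$ with $kM\leqslant m-2$. Then $M\geqslant6$ and $M\geqslant m/(2N)$, and

$$\tau(P_\varepsilon)\geqslant(M/6)^k(\lambda k)^{2k}\geqslant(\gamma_0N)^N(m/N)^k.$$

For even $N$ take $P=P_\varepsilon$, and for odd $N$ take $P=P_\varepsilon\times[-1,1]$.

It remains to check that $\tau(F\times[-1,1])\geqslant\tau(F)$. A direction with nonzero component $d$ in $\operatorname{lin}F$ selects $G\times[-1,1]$ for every $G$ with $a_G'd>0$, and induction applies. Any other direction selects a copy of $F$. □

## 5. Conclusions

Keeping only subproblems that arise from facets reduces the bound $m^{n-1}$ for the Decomposition Method to $2^{O(n)}(mn)^{n/2}$. For $2n\leqslant m\leqslant2^n$, no rule for choosing $D$ and $Q$ improves this worst case by more than a constant factor per level. This remains true if an oracle discards every subproblem without an isolated local minimizer. For a simplex, the best rule gains a factor asymptotic to $\ln n$ per level over Murty's method.

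When $m$ lies between $n+o(n/\ln n)$ and $2n$, our bounds can differ by a factor $O(\ln n)$ per level. The superexponential bounds do not apply to methods that merge subproblems lying on the same face.

## Appendix A. The Perturbation Vectors

The proof below is a standard net argument for sparse vectors, as in [3].

LEMMA A.1. *For every $k\geqslant1$ there is a $(k,2k)$ matrix $H$, with rows $h_1',\ldots,h_k'$, such that:*

*(a) the spectral norm satisfies $\|H\|\leqslant4\sqrt k$;*

*(b) if $J\subseteq\{1,\ldots,k\}$, $\alpha=|J|/k$, and $v$ is a unit vector with at most $g=\lfloor10^{-7}\alpha^4k\rfloor$ nonzero blocks, then $\sum_{i\in J}|h_i'v|\geqslant\alpha^2k/42$.*

*Proof.* Give $H$ independ
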